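# Optimal-Time Kernel Mean Matching without Explicit Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm for kernel mean matching (KMM) that uses only kernel evaluations. Assume a bounded density ratio, and let $d(\rho)$ bound the effective dimension at scale $\rho$. The algorithm finds probability weights with squared imbalance at most $\epsilon$, each weight at most $1/N$, using $\tilde O(\epsilon^{-1}\max_{\rho\ge\epsilon}\rho\,d(\rho)^2+Nd(\epsilon))$ evaluations. We prove a matching lower bound for every profile $d$. Under an incoherence condition, the same bound holds for the total running time.

## 1 Introduction

To compare a treatment group with a control group that has different covariates, one first reweights the treatment group. Given samples $X_p=\{x_1,\dots,x_m\}$ and $X_q=\{x'_1,\dots,x'_{m'}\}$, KMM [11] does this by choosing nonnegative weights on $X_p$ that match the mean of $X_q$ in a feature space.

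Agarwal, Li and Smola [1, Theorem 7] showed that $T$ stochastic gradient steps solve the dual of KMM at rate $O(T^{-1/2})$. Their linear running time requires explicit feature vectors. With kernel evaluations alone, $T$ such steps cost order $T^2$, as do $T$ steps of kernel herding [7] over $T$ candidates.

Later work uses low-rank approximation. For $n$ points and accuracy $\epsilon$, recursive Nyström sampling [17] takes $\tilde O(nd(\epsilon))$ evaluations and $\tilde O(nd(\epsilon)^2)$ arithmetic operations before any weights are optimized. Nyström methods are applied to balancing weights in [13] and to mean embeddings in [6]. For exponentially decaying spectra and a known target embedding, the method of [16] finds probability weights with squared imbalance $\epsilon$ in time $\tilde O(\epsilon^{-3/2})$. It also covers dependent samples, which we do not. Near-linear time is known for compressing a sample when there is no shift to correct [20]. Lower bounds on kernel evaluations are known for supervised learning and clustering [5, 9].

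In this paper we determine the cost of KMM down to the sampling error. Put $\Gamma(\epsilon)=\max_{\epsilon\le\rho\le1}\rho\,d(\rho)^2$. Our contributions are:

1. An online algorithm whose weights have squared imbalance $O(1/T)$ after $T$ steps, with a constant depending only on the density ratio bound. Reaching accuracy $\epsilon$ with weights at most $1/N$ takes $\tilde O(\Gamma(\epsilon)/\epsilon+Nd(\epsilon))$ kernel evaluations (Theorem 5). The main idea is to draw minibatches from nested pools that are refreshed at different rates.
2. A lower bound of the same order for every $d$, $\epsilon$ and $N$ (Theorem 6).
3. The resulting optimal complexity of both KMM programs in [1] (Corollary 7).

For example, take an incoherent problem with $d(\rho)\asymp\rho^{-1/\kappa}$, $\kappa\ge1$, and let $\epsilon=1/n$ and $N\le n$. Up to logarithms, the costs are as follows.

| | Kernel evaluations | Arithmetic |
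|---|---|---|
| Forming a Nyström approximation [17] | $n^{1+1/\kappa}$ | $n^{1+2/\kappa}$ |
| Solving KMM by Theorem 5 (optimal) | $n^{\max(1,2/\kappa)}+Nn^{1/\kappa}$ | $n^{\max(1,2/\kappa)}+Nn^{1/\kappa}$ |

For $\kappa\ge2$ and $N\le n^{1-1/\kappa}$, the time is nearly linear. For $N\asymp n$, the evaluation count equals that of Nyström sampling, and the gains are the arithmetic cost and the proof of optimality.

## 2 Propensity Scoring and Mean Matching

**Assumption 1 (Relative Density)** *The samples $X_p,X_q$ are independent and iid from $p,q$, and $\beta=dq/dp\le C$ for a known constant $C\ge2$. The kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ has a separable feature space and satisfies $k(x,x)\le1$.*

Algorithms see the data only by evaluating $k$ on pairs of sample points. We write $\nu[f]=\int f\,d\nu$, $\mu[q]=q[\phi]$, and $\mu[X_q]$ for the empirical mean. The notation $O(\cdot)$ hides constants depending only on $C$, and $\tilde O(\cdot)$ also hides powers of $\log(N+1/\epsilon)$.

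**Kernel Mean Matching** For $\alpha$ in the probability simplex, let
$$\mathcal D(\alpha)=\Big\|\sum_i\alpha_i\phi(x_i)-\mu[X_q]\Big\|^2 .$$
Up to an additive constant, programs (16) and (17) of [1] are
$$\underset{\alpha}{\text{minimize}}\ \ \tfrac12\mathcal D(\alpha)+\tfrac\lambda2\|\alpha\|^2,\tag{1}$$
$$\underset{\alpha}{\text{minimize}}\ \ \tfrac12\mathcal D(\alpha)\quad\text{subject to }\alpha_i\le\lambda.\tag{2}$$
Theorem 7 of [1] concerns the dual of (1),
$$\underset{\theta,b}{\text{minimize}}\ \ \tfrac12\|\theta\|^2+b+\frac1{2\lambda}\sum_i\big(\langle\phi(x_i),\mu[X_q]-\theta\rangle-b\big)_+^2.\tag{3}$$
The duality gap between $\alpha$ and $(\theta,b)=(\mu[X_q],0)$ equals the objective in (1). Making that objective at most $\epsilon$ therefore certifies accuracy $\epsilon$ in both problems. Accuracy in (3) alone is weaker, since this dual point converts to weights that are all zero. We bound the quality of the weights directly.

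**Effective Dimension** A *profile* is a nonincreasing function $d:(0,1]\to[1,\infty)$ such that $\rho d(\rho)$ is nondecreasing and at most $1$. For $0<c\le1$ this gives
$$d(c\rho)\le d(\rho)/c,\qquad \Gamma(c\epsilon)\le\Gamma(\epsilon)/c.\tag{4}$$

**Assumption 2 (Profile)** *For a known profile $d$, the operator $\Sigma_p=p[\phi\phi^\top]$ satisfies $\operatorname{tr}\Sigma_p(\Sigma_p+\rho)^{-1}\le d(\rho)$ for all $\rho\in(0,1]$.*

Eigenvalues of order $j^{-\kappa}$ with $\kappa>1$ give $d(\rho)\asymp\rho^{-1/\kappa}$. Explicit features in $\mathbb R^D$, as in [1], give $d(\rho)=\min(D,1/\rho)$.

Let $\bar\phi=(\phi,1)/\sqrt2$ and $\bar\Sigma_p=p[\bar\phi\bar\phi^\top]$. We call the problem *incoherent* if
$$\langle\bar\phi(x),(\bar\Sigma_p+\rho)^{-1}\bar\phi(x)\rangle\le2d(\rho)\quad\text{for all }\rho\in(0,1]\text{ and }p\text{-almost all }x.$$
This bounds the maximal degrees of freedom of [3]. With $d(\rho)=1/\rho$, every problem satisfies Assumption 2 and is incoherent. Sobolev kernels on a cube, with density bounded below, are incoherent with $d(\rho)\asymp\rho^{-1/\kappa}$. This follows from the interpolation inequality $\|f\|_\infty\lesssim\|f\|_{L_2}^{1-1/\kappa}\|f\|^{1/\kappa}$, where $\kappa>1$ is twice the order divided by the dimension.

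We say that a computation *has cost* $W$ if it uses $\tilde O(W)$ kernel evaluations and $\tilde O(Wd(\epsilon))$ arithmetic operations, and only $\tilde O(W)$ arithmetic operations when the problem is known to be incoherent.

## 3 Multilevel Approximation of the Kernel

**Parameters** Fix $\epsilon\le1/16$ and $N\ge1$, and write $\Gamma=\Gamma(\epsilon)$. Set
$$T=\lceil c_1/\epsilon\rceil,\quad L=\lceil\log_2T\rceil,\quad n=\lceil c_2(T+N)\rceil,\quad A=(\log n)^{c_3},$$
$$\eta=\frac1{50(L+1)},\quad\rho_0=c_0L^{-3},\quad\rho_\ell=2^{-\ell}\rho_0,\quad D_\ell=d(\rho_\ell).$$
Here $c_0$ is small and $c_1,c_2,c_3$ are large, depending only on $C$. By (4), $D_\ell=\tilde O(d(\epsilon))$ and $\rho_\ell D_\ell^2=\tilde O(\Gamma)$ for $\ell\le L$.

In Sections 3–5 we replace $\phi$ by $\bar\phi$, whose kernel is $(k+1)/2$. This halves $\mathcal D$ and lets us control the sum of the weights. We retain the first $n$ points of $X_p$ and the first $\lceil c_2T\rceil$ points of $X_q$, treating different indices as different points. Their empirical measures are $P$ and $P'$, and $\bar P=(P+P')/2$. On the span of their features, define
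$$\Sigma=\bar P[\phi\phi^\top],\quad R_\rho=\rho(\Sigma+\rho)^{-1},\quad r_\rho(x)=\langle\phi(x),R_\rho\phi(x)\rangle,\quad\hat d(\rho)=\operatorname{tr}\Sigma(\Sigma+\rho)^{-1}.$$

**Concentration** We use the matrix Bernstein inequality [21] in the following form. Let $Z$ be a sum of independent positive semidefinite matrices of dimension at most $2n$ and norm at most $1/A$, with $\|\mathbf EZ\|\le b$. Then
$$\Pr(\|Z-\mathbf EZ\|>\eta)\le4n\exp\big(-A\eta^2/(2b+\eta)\big).\tag{5}$$
By taking limits, (5) also holds for sums with independent Poisson multiplicities.

The preprocessing combines coarse-to-fine leverage sampling [17, 18], recursive preconditioning [8] and multilevel Monte Carlo [10].

**Lemma 3** *With probability at least $0.95$, we have $\hat d(\rho)=\tilde O(d(\rho))$ on $[\rho_L,1]$, and the following can be constructed for $0\le\ell\le L$ at cost $\Gamma/\epsilon$.*

*(a) Operators $M_\ell=I-\Phi_\ell B_\ell\Phi_\ell^\top$ with $\frac12R_{\rho_\ell}\preceq M_\ell\preceq2R_{\rho_\ell}$. The columns of $\Phi_\ell$ are the features of $\tilde O(D_\ell)$ landmark points, and the landmark sets are nested. Multiplying a vector by $B_\ell$ takes $\tilde O(\Gamma/\rho_\ell)$ operations.*

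*(b) Scores with $r_{\rho_\ell}\le\hat r_\ell\le\hat r_{\ell-1}$, where $\hat r_{-1}=1$, and $\bar P[\hat r_\ell]=\tilde O(\rho_\ell D_\ell)$. Evaluating $\hat r_\ell(x)$ has cost $D_\ell$.*

*(c) A linear combination $\hat\mu$ of landmark features such that $\hat\mu$, $P[\beta\phi]$ and $\mu[X_q]$ are pairwise within $T^{-1/2}$.*

**Proof** We have $\mathbf E\Sigma\preceq C(\Sigma_p\oplus1)$. The map $Z\mapsto\operatorname{tr}Z(Z+\rho)^{-1}$ is concave and monotone, so $\mathbf E\hat d(\rho)\le2Cd(\rho)$. Markov's inequality on a dyadic grid proves the first claim with probability $0.99$.

*Scores.* We construct $M_\ell$ and $\hat r_\ell$ by induction. In general, set
$$\hat r_\ell(x)=\min\{\hat r_{\ell-1}(x),\,2\langle\phi(x),M_\ell\phi(x)\rangle\}.$$
Given (a), this lies in $[r_{\rho_\ell}(x),4r_{\rho_\ell}(x)]$. Since $\bar P[r_\rho]=\rho\hat d(\rho)$, (b) follows. Here we form $B_\ell$ explicitly in $\tilde O(D_\ell^3)$ operations and spend $\tilde O(D_\ell^2)$ operations per score. These are the only steps that incur the extra arithmetic factor $d(\epsilon)$.

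In the incoherent case we use [19, Lemma 3.6]: for features of norm at most one and $\rho=9\log(100n)/n$, with probability $0.99$ we have $\bar\Sigma_p+\rho\preceq2(P[\phi\phi^\top]+\rho)$. Since $\rho/\rho_L=\tilde O(1)$, it follows that $r_{\rho_\ell}(x)=\tilde O(\rho_\ell D_\ell)$ at all retained points and levels. We take $\hat r_\ell$ to be this constant bound, truncated at one.

A *screening* draws $x\sim\bar P$ and $U$ uniform on $[0,1]$, and evaluates $\hat r_0(x),\hat r_1(x),\dots$ until a score falls below $U$. It *reaches* level $\ell$ if $U\le\hat r_{\ell-1}(x)$. Charging $D_\ell$ for each level reached, its expected cost is
$$\sum_\ell\bar P[\hat r_{\ell-1}]D_\ell=\tilde O(\Gamma).\tag{6}$$
The same bound holds for $x\sim P$ or $x\sim P'$.

*Operators.* Perform $\lceil A/\rho_\ell\rceil$ screenings, and add those reaching level $\ell$ to the landmarks. By a Chernoff bound there are $\tilde O(D_\ell)$ of them. Let $\hat\Sigma_\ell$ be the average over all these screenings of $\mathbf 1[U\le\hat r_{\ell-1}(x)]\,\phi(x)\phi(x)^\top/\hat r_{\ell-1}(x)$. It is unbiased for $\Sigma$. After conjugation by $(\Sigma+\rho_\ell)^{-1/2}$, each screening contributes norm at most $1/A$. Hence (5) shows that $F_\ell=I+\hat\Sigma_\ell/\rho_\ell$ satisfies
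$$0.98R_{\rho_\ell}^{-1}\preceq F_\ell\preceq1.02R_{\rho_\ell}^{-1}.$$
These two concentration statements fail with probability at most $n^{-10}$ per level. Define
$$W_0=F_0^{-1},\qquad W_\ell=(2.8W_{\ell-1}-W_{\ell-1}F_\ell W_{\ell-1})/1.96.$$
We claim $\frac34F_\ell^{-1}\preceq W_\ell\preceq F_\ell^{-1}$. Indeed, $0.96F_{\ell-1}\preceq F_\ell\preceq2.1F_{\ell-1}$, so by induction $F_\ell^{1/2}W_{\ell-1}F_\ell^{1/2}$ has spectrum in $[0.7,2.1]$. The polynomial $z(2.8-z)/1.96$ maps this interval into $[3/4,1]$.

By Woodbury's formula and the recursion, $W_\ell=b_\ell(I-\Phi_\ell B_\ell\Phi_\ell^\top)$, where $b_0=1$ and $b_\ell=b_{\ell-1}(2.8-b_{\ell-1})/1.96\in[3/4,1]$. Thus $M_\ell=W_\ell/b_\ell$ satisfies the inequalities in (a). A product with $B_\ell$ needs two products with $B_{\ell-1}$ and $\tilde O(D_\ell^2)$ further operations. The total is $\tilde O(\sum_{j\le\ell}2^{\ell-j}D_j^2)=\tilde O(\Gamma/\rho_\ell)$. We also record that
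$$M_\ell(\Sigma+\rho_\ell)M_\ell\preceq2\rho_\ell M_\ell\preceq4\rho_\ell I.\tag{7}$$

*Target mean.* Put $M_{-1}=I$. Let $\hat\mu$ be the average, over $\lceil1/\rho_L\rceil$ screenings from $P'$, of
$$\sum_{\ell=0}^L\frac{\mathbf 1[U\le\hat r_{\ell-1}(x)]}{\hat r_{\ell-1}(x)}(M_{\ell-1}-M_\ell)\phi(x).$$
Summing the kernel vectors before applying the matrices $B_\ell$ gives expected cost $\Gamma/\epsilon$ by (6).

For $\ell\ge0$ we have $\|M_\ell\phi(x)\|^2\le4r_{\rho_\ell}(x)$, so $\|(M_{\ell-1}-M_\ell)\phi(x)\|^2\le16\hat r_{\ell-1}(x)$. The variance of $\hat\mu$ is therefore at most $16(L+1)^2\rho_L$. Its mean is $(I-M_L)P'[\phi]$. Since $P'[\phi]P'[\phi]^\top\preceq2\Sigma$, (7) bounds the squared bias by $8\rho_L$. Hence $\mathbf E\|\hat\mu-P'[\phi]\|^2=O(c_0/T)$.

Each of $P'[\phi]$, $P[\beta\phi]$ and $\mu[X_q]$ has mean squared distance at most $C/(c_2T)$ from $\mu[q]$. Markov's inequality now gives (c) and the total cost bound, each with failure probability at most $0.01$. ■

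## 4 Nested Random Pools

We condition on the success of Lemma 3. For a vector $w$, write $w(x)=\langle w,\phi(x)\rangle$, and let $w_+$ be the positive part of this function.

### 4.1 Construction

Choose $G=\tilde O(\Gamma)$ in $[1/\rho_0,1/\rho_L]$ such that
$$\hat d(\rho)\le\sqrt{G/\rho}\quad(\rho\ge\rho_L),\qquad\bar P[\hat r_\ell]\le\sqrt{G\rho_\ell}\quad(0\le\ell\le L).$$
By Lemma 3, a fixed polylogarithmic multiple of $\Gamma$ works. It may be truncated at $1/\rho_L$, where both inequalities hold trivially. Define
$$s(x)^2=\max\Big\{1,\ \max_{0\le\ell\le L}\frac{\hat r_\ell(x)}{\sqrt{G\rho_\ell}}\Big\},\qquad S=\sqrt{2L+3}.$$
Then $P[s]\le P[s^2]^{1/2}\le S$. Moreover,
$$r_\rho(x)\le s(x)^2\sqrt{G\rho}\quad\text{for all }\rho=2^i\rho_L,\ i=0,1,\dots,\tag{8}$$
where for $\rho>\rho_0$ we used $r_\rho\le1\le G\rho$.

Put $P_{L+1}=P$. A *pool* at level $\ell$ is a random measure drawn from its parent $P_{\ell+1}$, independently over $x$, by
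$$P_\ell(x)=\frac{\operatorname{Poisson}\big(a_\ell(x)P_{\ell+1}(x)\big)}{a_\ell(x)},\qquad a_\ell(x)=A\Big(s(x)\sqrt{G/\rho_\ell}+N2^{\ell-L}\Big).\tag{9}$$
It is unbiased for its parent, and its support lies in that of its parent.

Let $\omega_\ell=(1+\eta)^{L+1-\ell}\le2$. Call $P_\ell$ *regular* if
$$P_\ell[1]\le\omega_\ell,\qquad P_\ell[s]\le\omega_\ell S,\qquad P_\ell[\phi\phi^\top/s]\preceq2\omega_\ell(\Sigma+\rho_\ell).\tag{10}$$
The measure $P_{L+1}$ is regular. Conjugate the last inequality by $(\Sigma+\rho_\ell)^{-1/2}$. By (8), one Poisson count then contributes at most $1/A$ to each of the three left sides. By (5), a pool drawn from a regular parent is regular with probability at least $1-n^{-10}$.

A *conditioned draw* is a draw from a regular parent, conditioned on being regular. For any $g\ge0$ fixed before such a draw,
$$\mathbf EP_\ell[g]\le(1+\eta)P_{\ell+1}[g].\tag{11}$$

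### 4.2 A Uniform Bound for the Hinge Loss

The algorithm keeps a pool at level $\ell$ for about $2^\ell$ steps, although it may contain only about $2^{\ell/2}$ points. The iterates therefore depend strongly on the pool. The next lemma bounds the resulting loss by the distance they travel. Its proof uses Gaussian PAC-Bayes bounds [4, 15] at several scales, in the spirit of [2]. A related fact, that random convex hulls approximate a mean faster than averages do, is studied in [12].

**Lemma 4** *For a conditioned draw of $P_\ell$ and any fixed $v$,*
$$\mathbf E\sup_{\|w\|\le n^2}\Big\{(1-\eta)^2P_{\ell+1}[w_+]-P_\ell[w_+]-\rho_\ell\|w-v\|^2\Big\}\le\eta.$$

**Proof** Let $\theta_i=2^{i/2}\eta/(8S)$, and let $i_*=O(\log n)$ be the first index with $\theta_{i_*}\ge n^2$. Suppressing the argument $x$ of $s$, define
$$h_i(z)=(z-\theta_is)_+-(z-\theta_{i+1}s)_+,\qquad0\le i<i_*.$$
These ramps are nondecreasing and satisfy $0\le h_i\le\theta_is$ and $\sum_ih_i(z)\le z_+$. For $z\le n^2$, also $z_+\le\theta_0s+\sum_ih_i(z)$. Finally,
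$$h_i(z+\eta\theta_is)\le h_i\big(z/(1-\eta)\big),\tag{12}$$
because the left side vanishes unless $\theta_is<z/(1-\eta)$.

Fix $i$. For a vector $u$, put $g_u(x)=h_i(u(x)+\eta\theta_is(x)/2)$, and let $\zeta=\eta A\sqrt{G/\rho_\ell}/\theta_i$. Then $\zeta g_u/a_\ell\le\eta$. The Poisson Laplace transform and the inequality $1-e^{-y}\ge(1-\eta)y$ on $[0,\eta]$ give
$$\mathbf Ee^{\zeta\Psi(u)}\le(1-n^{-10})^{-1},\qquad\Psi(u):=(1-\eta)P_{\ell+1}[g_u]-P_\ell[g_u].$$

Set $\rho=2^i\rho_\ell$ and $\sigma^2=2^{i/2}/\sqrt{AG\rho_\ell}$. Consider the Gaussian measures $\Pi=\mathcal N(v,\sigma^2I)$ and $\Pi_w=\mathcal N(w,\sigma^2R_\rho)$. The variational formula for relative entropy gives, simultaneously for all $w$,
$$\Pi_w[\Psi]\le\zeta^{-1}\mathrm{KL}(\Pi_w\|\Pi)+Z_i,\qquad Z_i:=\zeta^{-1}\log\Pi[e^{\zeta\Psi}].$$
By Jensen's inequality and $\zeta^{-1}\le n^2$, we have $\mathbf EZ_i\le2n^{-8}$. Next, $R_\rho\preceq I$ and
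$$-\log\det R_\rho=\int_\rho^\infty\frac{\hat d(y)}y\,dy\le2\sqrt{G/\rho}.$$
The formula for the relative entropy of two Gaussians thus yields
$$\zeta^{-1}\mathrm{KL}(\Pi_w\|\Pi)\le\zeta^{-1}\Big(\frac{\|w-v\|^2}{2\sigma^2}+\sqrt{G/\rho}\Big)\le A^{-1/2}\big(\rho_\ell\|w-v\|^2+1\big).$$

Under $\Pi_w$, the variable $u(x)-w(x)$ is a centered Gaussian with variance at most $A^{-1/2}2^is(x)^2$, by (8). Its absolute value therefore exceeds $\eta\theta_is(x)/2$ with probability at most $n^{-10}$. Outside this event, (12) gives $h_i(w(x))\le g_u(x)\le h_i(w(x)/(1-\eta))$. Using (10) to bound the remainder,
$$(1-\eta)P_{\ell+1}[h_i(w)]-P_\ell\big[h_i\big(\tfrac w{1-\eta}\big)\big]\le A^{-1/2}\big(\rho_\ell\|w-v\|^2+1\big)+Z_i+4Sn^{-8}.$$
Sum over $i$ and multiply by $1-\eta$. The claim follows from $\theta_0P_{\ell+1}[s]\le\eta/4$, $\ i_*A^{-1/2}\le\eta/4$ and $i_*(4S+2)n^{-8}\le\eta/2$. ■

## 5 An Online Algorithm for Kernel Mean Matching

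We take unit stochastic subgradient steps on $4C\,P[w_+]-\langle w,\hat\mu\rangle$. As in herding [7], the iterate is the accumulated imbalance. Pools are refreshed at geometric random times, a device from loopless variance reduction [14]. Each pool stores approximate values $\tilde w_\ell$ of the iterate at the time $\tau_\ell$ when it was drawn.

> Draw $P_L$ from $P$. Set $w_1=0$, $\tau_L=1$ and $\tilde w_L=0$.
>
> **for** $t=1$ **to** $T$ **do**
>
> 1. Draw $j_t\in\{0,\dots,L-1\}$ independently, with $\Pr(j_t\ge\ell)=2^{-\ell}$ for $\ell<L$. For $t=1$, take $j_1=L-1$.
> 2. For $\ell=j_t,\dots,0$, draw a new $P_\ell$ from $P_{\ell+1}$ and set $\tau_\ell\leftarrow t$. On its support, set $\tilde w_\ell(x)\leftarrow\tilde w_{\ell+1}(x)+\langle\phi(x),(I-M_\ell)(w_t-w_{\tau_{\ell+1}})\rangle$.
> 3. Form the measure $g_t(x)=4C\,P_0(x)\,\mathbf 1[\tilde w_0(x)>0]$.
> 4. Update $w_{t+1}\leftarrow w_t+\hat\mu-g_t[\phi]$.
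>
> **return** $\alpha=\bar g/\bar g[1]$, where $\bar g=T^{-1}\sum_tg_t$.

**Theorem 5** *Let Assumptions 1 and 2 hold, and let $\epsilon\le1/16$ and $N\ge1$. There is a constant $c$, depending only on $C$, such that the following holds for $m\ge c(N+1/\epsilon)$ and $m'\ge c/\epsilon$. With probability at least $0.9$, the algorithm returns a probability vector with*
$$\mathcal D(\alpha)\le\epsilon,\qquad\max_i\alpha_i\le1/N.$$
*It takes $O(1/\epsilon)$ steps and, including preprocessing, uses*
$$\tilde O\big(\Gamma(\epsilon)/\epsilon+Nd(\epsilon)\big)$$
*kernel evaluations. For incoherent problems this also bounds the arithmetic. In general the arithmetic is larger by at most a factor $\tilde O(d(\epsilon))$.*

**Proof** We treat the imbalance, the size of the weights and the cost in turn. Write $P_{\ell,t}$ and $\tau_\ell(t)$ for the pools and draw times in force when $g_t$ is formed. We call $(j_t)$ the *schedule*.

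### 5.1 Convergence

In this subsection every draw is a conditioned draw. This changes the law of the run by at most $T(L+1)n^{-10}\le0.01$ in total variation. The past remains independent of the future schedule. Since $\|\hat\mu\|\le2$, each step has length at most $2+8C$, and $\|w_t\|\le n^2$.

Define
$$f_t(w)=4CP_{0,t}[w_+]-\langle w,\hat\mu\rangle,\qquad e_t=P_{0,t}\big[|w_t-\tilde w_0|\big].$$
For every $v$ we have $g_t[v]\le4CP_{0,t}[v_+]$. Also $g_t[w_t]\ge4C(P_{0,t}[(w_t)_+]-e_t)$. Expanding the square gives
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2f_t(v)-2f_t(w_t)+8Ce_t+O(1).\tag{13}$$

We track the hinge loss and the movement at each level:
$$H_\ell=\sum_{t\le T}\mathbf EP_{\ell,t}[(w_t)_+],\qquad V_\ell=2^{-\ell}\sum_{t\le T}\mathbf E\|w_t-w_{\tau_\ell(t)}\|^2.$$
Put $H=\max_{\ell\le L+1}H_\ell$, $\ V=\max_{\ell\le L}V_\ell$, and
$$Y=T+\sqrt{TV}+L\rho_0V.$$
We will bound each quantity of interest, including $V$ itself, by $O(Y)$.

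*Step 1: pool error.* Condition on the schedule. Apply Lemma 4 to each draw, with $v$ the iterate at the time of the draw, and sum over the steps that use that pool. This gives
$$(1-\eta)^2H_{\ell+1}\le H_\ell+\rho_0V_\ell+\eta T.$$
Since $(1-\eta)^{-2(L+1)}\le2$, we obtain
$$H\le2H_0+O(Y).\tag{14}$$

*Step 2: evaluation error.* Let $\Delta_{\ell,t}=w_{\tau_\ell(t)}-w_{\tau_{\ell+1}(t)}$. On the support of $P_{0,t}$,
$$w_t-\tilde w_0=\sum_{\ell<L}M_\ell\Delta_{\ell,t}.$$
The vector $\Delta=\Delta_{\ell,t}$ is fixed before the current pools below level $\ell$ are drawn. Given the schedule, (11) therefore yields $\mathbf EP_{0,t}[|M_\ell\Delta|]\le2\mathbf EP_{\ell,t}[|M_\ell\Delta|]$. By Cauchy–Schwarz, (10) and (7),
$$P_{\ell,t}[|M_\ell\Delta|]^2\le P_{\ell,t}[s]\,P_{\ell,t}[(M_\ell\Delta)^2/s]\le32S\rho_\ell\|\Delta\|^2.$$
The triangle inequality gives $\rho_\ell\sum_t\mathbf E\|\Delta_{\ell,t}\|^2\le6\rho_0V$. Hence
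$$\sum_t\mathbf Ee_t=O\big(L\sqrt{S\rho_0TV}\big)=O(Y).\tag{15}$$

*Step 3: imbalance.* By Lemma 3(c) and $0\le\beta\le C$,
$$\langle w_t,\hat\mu\rangle\le\psi_t:=C\,P[(w_t)_+]+T^{-1/2}\|w_t\|,\qquad\sum_t\mathbf E\psi_t\le CH+\sqrt{2TV}.$$
The second bound uses $w_{\tau_L(t)}=0$. Sum (13) with $v=0$, and use (14) and (15):
$$\mathbf E\|w_{T+1}\|^2+4CH\le2\sum_t\mathbf E\langle w_t,\hat\mu\rangle+O(Y)\le2CH+O(Y).$$
The first inequality also shows $-\sum_t\mathbf E\langle w_t,\hat\mu\rangle\le O(Y)$. Since $|\langle w_t,\hat\mu\rangle|\le2\psi_t-\langle w_t,\hat\mu\rangle$, we conclude that
$$\mathbf E\|w_{T+1}\|^2+H+\sum_t\mathbf E|\langle w_t,\hat\mu\rangle|=O(Y).\tag{16}$$

*Step 4: movement.* Fix $\ell\le L$. For a step $i$ with $\tau=\tau_\ell(i)$, define
$$z_i=P_{0,i}[(w_\tau)_+]+|\langle w_\tau,\hat\mu\rangle|,\qquad y_i=1+e_i+|\langle w_i,\hat\mu\rangle|.$$
Summing (13) with $v=w_{\tau_\ell(t)}$ gives
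$$\|w_t-w_{\tau_\ell(t)}\|^2\le O(1)\sum_{\tau_\ell(t)\le i<t}(z_i+y_i).$$
When we sum over $t$, step $i$ is counted once for each later step that uses the same pool at level $\ell$. This count depends only on the schedule after $i$, so it is independent of $z_i+y_i$. Its mean is at most $2^\ell$. Therefore
$$V_\ell\le O(1)\sum_i\mathbf E(z_i+y_i).$$
By (15) and (16), $\sum_i\mathbf Ey_i=O(Y)$.

To bound the $z_i$, group the steps by $\tau=\tau_\ell(i)$. If $\tau=1$ then $z_i=0$, which covers $\ell=L$. Otherwise $j:=j_\tau\ge\ell$. The pools $P_{0,i},\dots,P_{j,i}$ were then drawn after $w_\tau$ was fixed, and $P_{j+1,i}=P_{j+1,\tau-1}$. By (11) and the bounded step length, given the schedule, $z_i$ has expectation at most that of
$$\xi_{\tau,j}=2P_{j+1,\tau-1}[(w_{\tau-1})_+]+|\langle w_\tau,\hat\mu\rangle|+O(1).$$
For fixed $\tau$ and $j$, this variable is independent of $j_\tau,j_{\tau+1},\dots$. A pool at level $\ell$ has mean lifetime at most $2^\ell$. Hence
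$$\sum_i\mathbf Ez_i\le\sum_{j\ge\ell}2^\ell\Pr(j_2=j)\sum_{\tau=2}^T\mathbf E\xi_{\tau,j}=O(Y),$$
by (16) and $2^\ell\Pr(j_2\ge\ell)\le1$.

We have shown $V=O(T+\sqrt{TV}+L\rho_0V)$. Since $V$ is finite and $c_0$ is small, $V=O(T)$. Thus $\mathbf E\|w_{T+1}\|^2=O(T)$ by (16).

Finally, $\bar g[\phi]=\hat\mu-w_{T+1}/T$. With probability $0.99$, it follows that $\|\bar g[\phi]-\mu[X_q]\|=O(T^{-1/2})$. The constant feature then gives $|\bar g[1]-1|=O(T^{-1/2})\le1/2$. Normalizing $\bar g$ moves $\bar g[\phi]$ by at most $|\bar g[1]-1|$. Hence $\mathcal D(\alpha)=O(1/T)\le\epsilon$ for large $c_1$.

### 5.2 Size of the Weights

We return to unconditioned draws. Fix $x$ and let $Q_\ell=T^{-1}\sum_tP_{\ell,t}(x)$, so that $Q_{L+1}=1/n$. When $\bar g[1]\ge1/2$, the weight of $x$ is at most $8CQ_0$.

Except with probability $n^{-2}$, the schedule gives every pool at level $\ell$ a lifetime of at most $10\cdot2^\ell\log n$. Fix such a schedule. Given all pools above level $\ell$, the variable $Q_\ell$ is a linear combination of independent Poisson variables and has mean $Q_{\ell+1}$. By (9), its coefficients lie in $[0,\gamma]$, where $\gamma=20\log n/(AN)$.

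Since $e^y-1\le(1+\eta)y$ on $[0,\eta]$, we get $\mathbf Ee^{\zeta Q_\ell}\le\mathbf Ee^{(1+\eta)\zeta Q_{\ell+1}}$ for $0\le\zeta\le\eta/\gamma$. Iterating from $\zeta=\eta/(2\gamma)$ gives $\mathbf Ee^{\zeta Q_0}\le e^{2\zeta/n}$. With probability at least $1-n^{-3}$, therefore,
$$Q_0\le\frac2n+\frac{120\log^2n}{\eta AN}\le\frac1{8CN}.$$
A union bound over $x$ gives $\max_i\alpha_i\le1/N$.

### 5.3 Running Time

By (9), a pool at level $\ell$ has expected support size $\tilde O(\sqrt{G/\rho_\ell}+N2^{\ell-L})$.

*Top pool.* We must draw $P_L$ without evaluating $s$ at every point. Put $a_*=A\sqrt{G/\rho_L}$ and $s_*=(G\rho_L)^{-1/4}\ge\max_xs(x)$. Draw $\operatorname{Poisson}(a_*s_*)$ pairs $(x,U)$ with $x\sim P$ and $U$ uniform on $[0,1]$. Keep those with $U\le s(x)/s_*$, and add $\operatorname{Poisson}(AN)$ further points from $P$. This produces the counts in (9).

Levels $\ell$ and above contribute at most $\hat r_{\ell-1}(x)^{1/2}$ to the maximum defining $s(x)/s_*$. So level $\ell$ needs evaluating only when $U\le\hat r_{\ell-1}(x)^{1/2}$. The expected number of such pairs is
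$$a_*s_*P[\hat r_{\ell-1}^{1/2}]\le a_*+a_*s_*^2P[\hat r_{\ell-1}]=a_*+(A/\rho_L)P[\hat r_{\ell-1}].$$
We then evaluate $s$ fully on the pool. By (6) and $a_*D_L=\tilde O(\Gamma/\epsilon)$, the expected cost is $\Gamma/\epsilon+Nd(\epsilon)$.

*Lower pools.* We compute $\Phi_L^\top\hat\mu$ once, at cost $D_L^2$. Each pool keeps a buffer on its support. We add $g_t$ to buffer $0$. Before pools $0,\dots,j_t$ are replaced, we empty their buffers into their parents' buffers, in increasing order of level.

In line 2 the increment vanishes for $\ell<j_t$. For $\ell=j_t$ it is
$$w_t-w_{\tau_{\ell+1}}=(t-\tau_{\ell+1})\hat\mu-\sum_{\tau_{\ell+1}\le i<t}g_i[\phi],$$
and buffer $\ell+1$ holds the last sum. We evaluate this vector on the landmarks, multiply by $B_\ell$, and evaluate the result on the new pool. Level $\ell$ is drawn $O(2^{L-\ell})$ times in expectation. Its total expected work is thus
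$$\tilde O\Big(2^{L-\ell}\big[(\sqrt{G/\rho_\ell}+N2^{\ell-L})D_\ell+\Gamma/\rho_\ell\big]\Big)=\tilde O\big(\Gamma/\epsilon+Nd(\epsilon)\big).$$
We stop the run if it exceeds $100$ times the bound on its expected work. The failure probabilities, including that of Lemma 3, sum to at most $0.1$. ■

## 6 Lower Bounds

We use block kernels, as in [5, 9]. We place the shift in random signs, so that the block structure carries no information about it.

**Theorem 6** *Let $d$ be any profile, and let $\epsilon\le1/16$, $N\ge1$ and $m'\ge20/\epsilon$. Suppose that a randomized algorithm makes at most $W$ kernel evaluations. Suppose also that, on every incoherent problem satisfying Assumptions 1 and 2 with $C=2$, it returns weights with $\mathcal D(\alpha)\le\epsilon$ and $\|\alpha\|^2\le1/N$ with probability at least $0.8$. Then*
$$W=\Omega\big(\Gamma(\epsilon)/\epsilon+Nd(\epsilon)\big).$$

**Proof** Fix $\rho\in[16\epsilon,1]$, and put $D=\lfloor d(\rho)\rfloor$ and $\delta^2=16\epsilon/\rho$. A point consists of a label $c\in\{1,\dots,D\}$ and a sign $y$, with feature $\phi(c,y)=\sqrt{\rho D}\,y\,e_c\in\mathbb R^D$. Labels are uniform under both distributions. Under $p$ the sign is fair. Under $q$ its mean given $c$ is $\delta\sigma_c$, where $\sigma$ is drawn uniformly from $\{\pm1\}^D$.

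We have $k\le1$, $\beta\le2$, $p[\phi]=0$ and $\Sigma_p=\rho I$. At scale $t$, both the effective dimension and $\langle\phi,(\Sigma_p+t)^{-1}\phi\rangle$ equal $D\rho/(\rho+t)$. This is at most $d(t)$ by the two monotonicity properties of $d$. For $\bar\phi$ the quadratic form is at most $d(t)+1$, so the problem is incoherent.

Also $\mu[q]=\delta\sqrt{\rho/D}\,\sigma$ has norm $4\sqrt\epsilon$, and $\|\mu[X_q]-\mu[q]\|^2\le\epsilon$ with probability at least $0.95$. Writing $z=\sum_i\alpha_i\phi(x_i)$, with probability at least $3/4$ we have
$$\|z-\mu[q]\|\le\tfrac12\|\mu[q]\|,\qquad\|\alpha\|^2\le1/N.\tag{17}$$

*Few signs are seen.* Diagonal queries are uninformative, so we ignore them. We *open* a point, revealing its label and sign, once it takes part in a query with a nonzero answer or in $\lceil D/4\rceil$ queries.

Condition on $\sigma$, the history and all other points. The label of a closed point is then uniform among the labels not used by its earlier query partners, and there are fewer than $D/4$ such partners. A query involving a closed point is thus nonzero with probability at most $4/(3D)$. The number $K$ of opened points satisfies
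$$\mathbf EK\le\frac{8W}D+\frac{8W}{3D}\le\frac{11W}D.\tag{18}$$

*Control points.* Condition on all labels, all treatment signs and the algorithm's random bits. These are independent of $\sigma$, and the run is then determined by the control signs it opens. Given $\sigma$, each such sign has relative entropy at most $\delta^2$ from a fair sign. The chain rule bounds the mutual information by $I(\sigma;z)\le\delta^2\mathbf EK$.

Let $u=z/\|z\|$, with $u=0$ if $z=0$. The inner product of $\sigma$ with a fixed unit vector is $1$-sub-Gaussian, so $\mathbf E\langle u,\sigma\rangle\le\sqrt{2I(\sigma;z)}$ by [22, Lemma 1]. On the event (17), $\langle u,\sigma\rangle\ge\frac{\sqrt3}2\sqrt D$. Hence
$$\mathbf E\langle u,\sigma\rangle\ge\Big(\frac{3\sqrt3}8-\frac14\Big)\sqrt D\ge\frac{\sqrt D}3 .$$
It follows that $\mathbf EK\ge D/(18\delta^2)$, and (18) gives $W=\Omega(\rho D^2/\epsilon)$.

*Treatment points.* Now take $\rho=16\epsilon$, so that $\delta=1$. On the event (17), $\sum_i\alpha_iy_i\sigma_{c_i}\ge1/2$, and the opened points contribute at most $\sqrt{K/N}$ to this sum. Given the history, the random bits, all labels and $\sigma$, the closed treatment signs are independent and fair. Their contribution is therefore positive with probability at most $1/2$. Hence $\Pr(K\ge N/4)\ge1/4$, and (18) gives $W=\Omega(ND)$.

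Maximize the first bound over $\rho$. The theorem follows from $D\ge d(\rho)/2$ and (4). ■

**Corollary 7** *Let $\epsilon\le1/64$. Over the problems satisfying Assumptions 1 and 2, the optimal number of kernel evaluations for additive accuracy $\epsilon$ with probability $0.9$ is*
$$\tilde\Theta\Big(\frac{\Gamma(\epsilon)+\lambda d(\epsilon)}\epsilon\Big)\ \text{ for (1)},\qquad\tilde\Theta\Big(\frac{\Gamma(\epsilon)}\epsilon+\frac{d(\epsilon)}\lambda\Big)\ \text{ for (2)}.$$
*Here the sample sizes are as in Theorem 5, with $N=\max(1,\lambda/\epsilon)$ for (1) and $N=1/\lambda\ge1$ for (2). Over incoherent problems, these are also the optimal running times.*

**Proof** Both objectives are nonnegative. Since $\|\alpha\|^2\le\max_i\alpha_i$, Theorem 5 returns a feasible point with objective at most $\epsilon$. This proves the upper bounds.

It also shows that the minimum is at most $\epsilon$ with probability $0.9$. The output of any $\epsilon$-accurate solver therefore has objective at most $2\epsilon$ with probability $0.8$. Then $\mathcal D(\alpha)\le4\epsilon$, and $\|\alpha\|^2$ is at most $\min(1,4\epsilon/\lambda)$ for (1) and at most $\lambda$ for (2). Theorem 6 and (4) give the lower bounds. ■

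For incoherent problems with $d(\rho)\asymp\rho^{-1/\kappa}$ and sufficiently large samples, the best error in (1) after $W$ scalar operations and kernel evaluations is therefore
$$\tilde\Theta\Big(W^{-\min(1,\kappa/2)}+(\lambda/W)^{\kappa/(\kappa+1)}\Big).$$
The case $\kappa=1$ includes every bounded kernel. For fixed $\lambda$ it gives the exponent $1/2$ of [1], now without explicit features and with all work counted. Every $\kappa>1$ gives a strictly better exponent.

## 7 Conclusions

We determined, up to logarithms, how many kernel evaluations KMM needs for each effective dimension profile, and gave an online algorithm that attains this number. Without a constraint on the size of the weights, $\tilde O(1/\epsilon)$ evaluations suffice exactly when $d(\rho)=\tilde O(\rho^{-1/2})$. Spreading the weights over $N$ points costs a further $Nd(\epsilon)$.

The results require a bounded density ratio and a known profile. They cover accuracies down to the sampling scale, which for (1) is of order $(1+\lambda)/m+1/m'$. The optimal cost below that scale, and the optimal arithmetic cost without incoherence, are not settled here. We have not optimized the logarithmic factors or tested the algorithm experimentally.

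## References

[1] D. Agarwal, L. Li, and A.J. Smola. Linear-time estimators for propensity scores. In *AISTATS*, 2011.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[3] F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *COLT*, 2013.

[4] O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

[5] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

[6] A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.

[7] Y. Chen, M. Welling, and A.J. Smola. Super-samples from kernel herding. In *UAI*, 2010.

[8] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

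[9] M. Fernández, D.P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *ICML*, 2019.

[10] M.B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[11] A. Gretton, A.J. Smola, J. Huang, M. Schmittfull, K. Borgwardt, and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2008.

[12] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

[13] K. Kim, B.A. Niknam, and J.R. Zubizarreta. Scalable kernel balancing weights in a nationwide observational study of hospital profit status and heart attack outcomes. arXiv:2311.00568, 2023.

[14] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020.

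[15] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[16] L. Li, R. Dwivedi, and L. Mackey. Debiased distribution compression. In *ICML*, 2024.

[17] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NIPS*, 2017.

[18] A. Rudi, D. Calandriello, L. Carratino, and L. Rosasco. On fast leverage score sampling and optimal learning. In *NeurIPS*, 2018.

[19] A. Rudi, G.D. Canas, and L. Rosasco. On the sample complexity of subspace learning. In *NIPS*, 2013.

[20] A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

[21] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[22] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*, 2017.
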